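\documentclass[10pt]{article}
\usepackage{fullpage}
\usepackage{bm}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ct}{\mathsf H}
\newcommand{\eps}{\varepsilon}
\newcommand{\distT}{\operatorname{dist}_{\mathbb T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\fro}[1]{\|#1\|_{\mathsf F}}
\newcommand{\va}{\bm a}
\newcommand{\vh}{\bm h}
\newcommand{\vv}{\bm v}
\newcommand{\vw}{\bm w}
\newcommand{\vx}{\bm x}
\newcommand{\vy}{\bm y}
\newcommand{\vz}{\bm z}
\newcommand{\mA}{\bm A}
\newcommand{\mD}{\bm D}
\newcommand{\mH}{\bm H}
\newcommand{\mM}{\bm M}
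\newcommand{\mU}{\bm U}
\newcommand{\mW}{\bm W}
\newcommand{\mDelta}{\bm\Delta}
\newcommand{\hh}{\widehat{\bm h}_T}
\newcommand{\Lbar}{\overline L_T}

\begin{document}

\title{A Short Proof of the Parametric Rate for MLE under the\\
Phaseless Gumbel--Softmax Index Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the phaseless Gumbel--Softmax model, a signal in $\C^d$ is observed through
$T$ random indices whose logits are quadratic in the signal. Chen, Hu, Jiang,
Meng, Wei and Zhang proved that, under a Fisher frame condition, the
constrained maximum likelihood estimator has excess risk and squared error of
order $d/T$. We give a short, self-contained proof of their theorem. The proof
needs no preliminary consistency result and no Hessian of the nonconvex loss,
and its only probabilistic tools are Markov's inequality and a union bound. It
splits the lifted error into a tangent part and a rank-one remainder, and
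absorbs the remainder into the excess risk. The same conclusions are obtained
under a weaker sample-size condition. For Haar--Stiefel designs, the required
number of observations falls from order $d^{13}$ to order $d^3$.
\end{abstract}

\section{Introduction}

This paper concerns the estimation of a nonzero vector $\vh\in\C^d$, modulo a
global phase, in the \emph{phaseless Gumbel--Softmax index model} of Chen et
al.~\cite{source}. Known vectors $\va_{t,i}\in\C^d$ and a temperature $\tau>0$
are fixed. The data are independent indices $I_1,\ldots,I_T\in[N]$ with
\begin{equation}\label{eq:model}
 \PP\{I_t=i\}=p_t(i;\vh),\qquad
 p_t(i;\vx):=\frac{\exp(|\va_{t,i}^{\ct}\vx|^2/\tau)}
 {\sum_{j=1}^N\exp(|\va_{t,j}^{\ct}\vx|^2/\tau)}.
\end{equation}
The model comes from limited-feedback massive MIMO. There $\vh$ is a downlink
channel, the user reports only which of $N$ codewords has the largest gain,
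and \eqref{eq:model} is a smoothed version of that report.

The main theorem of \cite{source}, Theorem~3.3 there, bounds the excess risk of
the constrained maximum likelihood estimator (MLE) by
$C\{d+\log(1/\gamma)\}/T$ with probability $1-\gamma$, and gives a
corresponding bound on the estimation error. The constant $C$ is absolute. In
particular, it does not depend on the conditioning of the design. Our purpose
is to prove this theorem by a simpler argument.

\subsection{Related Work}

\paragraph{Estimation from index observations}
To our knowledge, the only earlier proof of the theorem is the one in
\cite{source}. It first derives a $\sqrt{d/T}$ risk bound from symmetrization,
Dudley's entropy integral and McDiarmid's inequality, and uses it to place the
MLE in a small tube around $\vh$. It then shows that the empirical loss is
strongly convex on the tube, by a Lipschitz estimate for the Hessian and the
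matrix Bernstein inequality. Finally, it bounds the whitened score by the
scalar Bernstein inequality. We keep two of its ideas and prove them again in
the form we need: the quadratic growth of the risk
\cite[Lemmas~5.3--5.5]{source}, and the use of a net in the Fisher metric
\cite[Lemma~5.7]{source}. The subsequent paper \cite{hard} treats a different
model, in which the maximizing index is reported without noise.

\paragraph{Finite-sample likelihood theory}
The local comparison of the risk of an exponential family with the squared
Fisher norm appears in \cite{bach,kakade}. For convex losses it leads to $d/T$
bounds \cite{ostrovskii}; see \cite{chardon,lixu} for recent results on
logistic and pairwise-comparison models. Our last step, which shrinks the error
along a ray and uses convexity, is also a standard device in that setting
\cite{hjort,chardon}. Applying Markov's inequality to likelihood ratios on a
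finite cover is classical \cite{wongshen}, and general finite-sample theories
based on exponential moments are developed in \cite{golubev,spokoiny}.

\paragraph{Phase retrieval and low-rank estimation}
The lifting $\vx\mapsto\vx\vx^{\ct}$ is familiar from PhaseLift
\cite{phaselift}. Bounding the lifted error through the operator norm of a
noise matrix is a common method in low-rank estimation
\cite{candesplan,klopp}; see \cite{chenng} for lifted error bounds for
nonconvex least squares in phase retrieval. The splitting of a lifted
difference into a linear and a quadratic part, and its comparison with the
distance between the factors, are standard in nonconvex matrix recovery
\cite{tu,ge}.

\subsection{Main Contributions}

The individual tools above are known. What is new here is a way of combining
them that removes the localization and curvature stages of the original proof.
\begin{itemize}
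\item \textbf{An elementary proof.}
The argument in \cite{source} passes through two preliminary theorems and eight
lemmas. Ours uses one likelihood identity and two short lemmas, all proved
below. It involves no chaining, no scalar or matrix Bernstein inequality, and
no derivative with respect to the signal. We differentiate only one function
of one real variable.

\item \textbf{A weaker sample-size condition.}
Theorem~\ref{thm:main} has the same assumptions on the design and the same
conclusions as \cite[Theorem~3.3]{source}, which it contains
(Corollary~\ref{cor:source}). Its sample-size condition involves neither a tube
radius nor a Lipschitz constant. For Haar--Stiefel designs this lowers the
threshold from order $d^{13}$ to order $d^3$ (Remark~\ref{rem:haar}).
\end{itemize}

\paragraph{Idea of the proof}
After lifting, the excess risk of the MLE is at most $\ip{\mW}{\mDelta}$, where
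$\mW$ is a centered noise matrix and $\mDelta$ is the lifted error. Bounding
this through $\|\mW\|$ alone would lose the condition number of the design.
Instead we write $\mDelta=\mD+\vz\vz^{\ct}$, where $\vz$ is the phase-aligned
error and $\mD=\vh\vz^{\ct}+\vz\vh^{\ct}$. The matrix $\mD$ lies in a fixed real
space of dimension at most $2d$, on which the noise can be measured in the
Fisher norm without loss. The operator norm is needed only for
$\vz\vz^{\ct}$. Since the risk dominates a multiple of $\|\vz\|_2^2$ on the
\emph{whole} parameter ball, that term is at most half of the risk, wherever
the MLE lies. This is why no tube is required.

\subsection{Notation and Organization}

\paragraph{Notation}
We follow the notation of \cite{source} where possible. Thus
$[N]=\{1,\ldots,N\}$, the conjugate transpose is $(\cdot)^{\ct}$, and
$\|\cdot\|_2$, $\fro{\cdot}$, $\|\cdot\|$ are the Euclidean, Frobenius and
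operator norms. Hermitian matrices form a real vector space with inner product
$\ip{\mM}{\mU}=\operatorname{tr}(\mM\mU)$. All probabilities and expectations
are taken under \eqref{eq:model}. The estimation error is measured by
\[
 \distT(\vx,\vh):=\min_{\phi}\|e^{-\mathrm i\phi}\vx-\vh\|_2 .
\]
We call $\vx$ \emph{aligned} if $\vh^{\ct}\vx$ is real and nonnegative. In that
case $\distT(\vx,\vh)=\|\vx-\vh\|_2$. Every vector can be aligned by a change
of phase, which affects neither $\vx\vx^{\ct}$ nor $\distT(\vx,\vh)$.

\paragraph{Organization}
Section~\ref{sec:mle} defines the estimator and derives the likelihood
identity. Section~\ref{sec:results} states the results.
Section~\ref{sec:proofs} deduces them from two lemmas, which are proved in
Section~\ref{sec:lemmas}. Section~\ref{sec:conclusion} lists two open
questions.

\section{Maximum Likelihood Estimation (MLE)}\label{sec:mle}

For a radius $R>0$, the constrained MLE is any
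\begin{equation}\label{eq:mle}
 \hh\in\operatorname*{arg\,min}_{\|\vx\|_2\le R}L_T(\vx),\qquad
 L_T(\vx):=-\frac1T\sum_{t=1}^T\log p_t(I_t;\vx).
\end{equation}
The excess risk of $\vx$ is $\Lbar(\vx)-\Lbar(\vh)$, where
$\Lbar(\vx):=\E L_T(\vx)$.

The model is an exponential family in $\vx\vx^{\ct}$. Put $\mH:=\vh\vh^{\ct}$
and $\mA_{t,i}:=\va_{t,i}\va_{t,i}^{\ct}$. For Hermitian $\mM$, let
$q_t(\cdot\,;\mM)$ be the distribution on $[N]$ proportional to
$\exp(\ip{\mA_{t,i}}{\mM}/\tau)$. Then $p_t(i;\vx)=q_t(i;\vx\vx^{\ct})$, and for
every Hermitian $\mU$,
\begin{equation}\label{eq:tilt}
 \frac{q_t(i;\mH+\mU)}{q_t(i;\mH)}
 =\frac{\exp(\ip{\mA_{t,i}}{\mU}/\tau)}{\E\exp(\ip{\mA_{t,I_t}}{\mU}/\tau)}.
\end{equation}
Define the noise matrix and its normalized cumulant generating function by
\begin{equation}\label{eq:WK}
 \mW:=\frac1{\tau T}\sum_{t=1}^T\bigl(\mA_{t,I_t}-\E\mA_{t,I_t}\bigr),
 \qquad
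 K(\mU):=\frac1T\log\E\, e^{T\ip{\mW}{\mU}}.
\end{equation}
The function $K$ is deterministic, and independence gives
\begin{equation}\label{eq:Ksum}
 K(\mU)=\frac1T\sum_{t=1}^T\Bigl\{\log\E\exp(\ip{\mA_{t,I_t}}{\mU}/\tau)
 -\E\ip{\mA_{t,I_t}}{\mU}/\tau\Bigr\}.
\end{equation}
Take $\mU=\vx\vx^{\ct}-\mH$ and $i=I_t$ in \eqref{eq:tilt}, and average the
logarithms over $t$. This yields
\[
 L_T(\vx)-L_T(\vh)=K(\vx\vx^{\ct}-\mH)-\ip{\mW}{\vx\vx^{\ct}-\mH}.
\]
Since $\E\mW=\bm0$, the first term on the right is the excess risk of $\vx$. If
$\|\vh\|_2\le R$, then $L_T(\hh)\le L_T(\vh)$, and we obtain the basic
inequality
\begin{equation}\label{eq:basic}
 \Lbar(\hh)-\Lbar(\vh)=K(\mDelta)\le\ip{\mW}{\mDelta},
 \qquad \mDelta:=\hh\hh^{\ct}-\mH .
\end{equation}
Thus $K$ is both the excess risk and the cumulant generating function of the
noise, and a single estimate of $K$ will serve for both.

\section{Non-asymptotic Performance Guarantee of MLE}\label{sec:results}

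\subsection{Assumptions on the design}

For Hermitian $\mM$ and $\mU$, write
\[
 F_{\mM}(\mU):=\frac1T\sum_{t=1}^T\sum_{i,j=1}^N
 q_t(i;\mM)\,q_t(j;\mM)\,\ip{\mA_{t,i}-\mA_{t,j}}{\mU}^2 .
\]
A \emph{secant} is a matrix $\vx\vx^{\ct}-\vy\vy^{\ct}$ with $\vx,\vy\in\C^d$.
Every real multiple of a secant is a secant. We use the two assumptions of
\cite{source}.

\begin{assumption}[Bounded design]\label{as:bounded}
$0<\|\vh\|_2\le R$, and $\|\va_{t,i}\|_2\le1$ for all $t$ and $i$.
\end{assumption}

\begin{assumption}[Fisher frame]\label{as:frame}
For some $0<\kappa_F^-\le\kappa_F^+<\infty$, every secant $\mU$ and every $\mM$
in the convex hull of $\{\vx\vx^{\ct}:\|\vx\|_2\le R\}$ satisfy
\begin{equation}\label{eq:frame}
 \kappa_F^-\fro{\mU}^2\le F_{\mM}(\mU)\le\kappa_F^+\fro{\mU}^2 .
\end{equation}
\end{assumption}

In \cite{source}, \eqref{eq:frame} is stated for secants with
$\|\vx\|_2,\|\vy\|_2\le R$. The two versions are equivalent, because all three
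terms are homogeneous of degree two in $\mU$.

\subsection{Parametric excess-risk and error bounds}

\begin{theorem}[Parametric rate]\label{thm:main}
There is an absolute constant $C$, for instance $C=10^6$, with the following
property. Let Assumptions~\ref{as:bounded} and~\ref{as:frame} hold, let
$\gamma\in(0,1)$, and let
\begin{equation}\label{eq:T}
 T\ge C\max\left\{\frac1{\kappa_F^-},\
 \frac{\kappa_F^+\tau^2}{(\kappa_F^-)^2\|\vh\|_2^4}\right\}
 \left(d+\log\frac1\gamma\right).
\end{equation}
Then, with probability at least $1-\gamma$, every minimizer in \eqref{eq:mle}
satisfies
\begin{align}
 \Lbar(\hh)-\Lbar(\vh)&\le C\,\frac{d+\log(1/\gamma)}{T},\label{eq:risk}\\
 \distT^2(\hh,\vh)&\le
 C\,\frac{\tau^2\{d+\log(1/\gamma)\}}{T\kappa_F^-\|\vh\|_2^2}.\label{eq:error}
\end{align}
\end{theorem}

The theorem of Chen et al.\ is a special case.

\begin{corollary}[{\cite[Theorem~3.3]{source}}]\label{cor:source}
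Let Assumptions~\ref{as:bounded} and~\ref{as:frame} hold, let $\gamma\in(0,1)$,
and let
\[
 0<\rho\le\min\left\{\frac{\|\vh\|_2}{2},\
 \frac{\kappa_F^-\|\vh\|_2^2}{8\tau^2L_H}\right\},
 \qquad L_H:=\frac{48R^3}{\tau^3}+\frac{24R}{\tau^2}.
\]
Then \eqref{eq:risk} and \eqref{eq:error} hold with probability at least
$1-\gamma$ whenever
\begin{equation}\label{eq:Tsource}
\begin{split}
 T\ge C\max\biggl\{&
 \frac{R^4\tau^2}{(\kappa_F^-)^2\|\vh\|_2^4\rho^4}
 \Bigl(d+\log\frac3\gamma\Bigr),\
 \frac{\tau^2}{(\kappa_F^-)^2\|\vh\|_2^4}\log\frac{12d}{\gamma},\\
 &\frac{\tau}{\kappa_F^-\|\vh\|_2^2}\log\frac{12d}{\gamma},\
 \frac{R^2}{\kappa_F^-\|\vh\|_2^2}\Bigl(d+\log\frac6\gamma\Bigr)\biggr\}.
\end{split}
\end{equation}
\end{corollary}

\begin{remark}\label{rem:haar}
Fix $R$, $\tau$ and $\|\vh\|_2<R$, and let $\log(1/\gamma)=O(d)$. For a
Haar--Stiefel design whose codebook has coherence bounded away from one,
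\cite[Lemma~3.1]{source} gives $\kappa_F^-\asymp\kappa_F^+\asymp d^{-2}$ with
high probability once $T\gtrsim d^2\log d$. Corollary~\ref{cor:source} then
requires $\rho\lesssim d^{-2}$, and hence $T\gtrsim d^{13}$. Condition
\eqref{eq:T} requires only $T\gtrsim d^3$. This is the scale at which accurate
estimation becomes possible, since by \cite[Theorem~3.4]{source} the minimax
squared error over a small fixed ball around $\vh$ is at least of order
$\min\{1,d^3/T\}$. These two results of \cite{source} are quoted only for this
comparison and play no part in our proofs.
\end{remark}

\section{Proofs of Main Results}\label{sec:proofs}

\subsection{Auxiliary Lemmas}

Assumptions~\ref{as:bounded} and~\ref{as:frame} are in force in both lemmas. Set
\[
 \sigma(\mU):=\sqrt{\frac{F_{\mH}(\mU)}{2\tau^2}},\qquad
 \alpha:=\sqrt{\frac{\kappa_F^-}{2\tau^2}},\qquad
 \beta:=\sqrt{\frac{\kappa_F^+}{2\tau^2}},\qquad
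 \eps:=\sqrt{\frac{6d+\log(1/\gamma)}{T}} .
\]
As $F_{\mH}$ is a positive semidefinite quadratic form, $\sigma$ is a seminorm
on Hermitian matrices. It is the Fisher seminorm at $\mH$. The case $\mM=\mH$
of \eqref{eq:frame} reads
\begin{equation}\label{eq:sigma}
 \alpha\fro{\mU}\le\sigma(\mU)\le\beta\fro{\mU}
 \qquad\text{for every secant }\mU .
\end{equation}

\begin{lemma}[Growth of the risk]\label{lem:K}
The function $K$ has the following properties.
\begin{enumerate}[(i)]
\item $K(s\mU)\le sK(\mU)$ for every Hermitian $\mU$ and every $s\in[0,1]$.
\item $K(\vx\vx^{\ct}-\mH)\ge\frac14\alpha^2\|\vh\|_2^2\distT^2(\vx,\vh)$
whenever $\|\vx\|_2\le R$.
\item $\frac14\sigma(\mU)^2\le K(\mU)\le\sigma(\mU)^2$ for every secant $\mU$
with $\sigma(\mU)\le\alpha\tau/6$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Size of the noise]\label{lem:W}
If $\eps\le\alpha\tau/6$, then with probability at least $1-\gamma$,
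\begin{equation}\label{eq:noise}
 \|\mW\|\le4\eps\beta
 \qquad\text{and}\qquad
 \ip{\mW}{\mD}\le4\eps\,\sigma(\mD)\quad\text{for all }
 \mD\in\mathcal T:=\{\vh\vz^{\ct}+\vz\vh^{\ct}:\vz\in\C^d\}.
\end{equation}
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}}

Since $\eps^2\le6\{d+\log(1/\gamma)\}/T$ and
$10^6\ge12\cdot240^2$, condition \eqref{eq:T} gives
\begin{equation}\label{eq:small}
 240\,\eps\le\alpha\tau,\qquad 64\,\eps\beta\le\alpha^2\|\vh\|_2^2 .
\end{equation}
In particular Lemma~\ref{lem:W} applies. We work on the event
\eqref{eq:noise}, and the rest of the proof is deterministic.

\paragraph{Absorbing the rank-one remainder}
We may assume that $\hh$ is aligned. Put $\vz:=\hh-\vh$, so that
$\|\vz\|_2=\distT(\hh,\vh)$ and
\[
 \mDelta=\mD+\vz\vz^{\ct},\qquad \mD:=\vh\vz^{\ct}+\vz\vh^{\ct}\in\mathcal T .
\]
The matrix $\vz\vz^{\ct}$ is a secant, so the triangle inequality and
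\eqref{eq:sigma} give $\sigma(\mD)\le\sigma(\mDelta)+\beta\|\vz\|_2^2$. By
\eqref{eq:basic} and \eqref{eq:noise},
\[
 K(\mDelta)\le\ip{\mW}{\mD}+\vz^{\ct}\mW\vz
 \le4\eps\,\sigma(\mDelta)+8\eps\beta\|\vz\|_2^2 .
\]
By \eqref{eq:small} and Lemma~\ref{lem:K}(ii), the last term is at most
$\frac18\alpha^2\|\vh\|_2^2\|\vz\|_2^2\le\frac12K(\mDelta)$. Hence
\begin{equation}\label{eq:linear}
 K(\mDelta)\le8\eps\,\sigma(\mDelta).
\end{equation}

\paragraph{Shrinking along the ray}
Suppose that $\sigma(\mDelta)>40\eps$, and let $s:=40\eps/\sigma(\mDelta)<1$.
The secant $s\mDelta$ satisfies $\sigma(s\mDelta)=40\eps\le\alpha\tau/6$.
Lemma~\ref{lem:K}(iii), Lemma~\ref{lem:K}(i) and \eqref{eq:linear} then give
\[
 400\eps^2\le K(s\mDelta)\le sK(\mDelta)\le320\eps^2,
\]
a contradiction. So $\sigma(\mDelta)\le40\eps$, and \eqref{eq:linear} and
Lemma~\ref{lem:K}(ii) yield
\[
 \Lbar(\hh)-\Lbar(\vh)=K(\mDelta)\le320\eps^2,\qquad
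 \distT^2(\hh,\vh)\le\frac{4K(\mDelta)}{\alpha^2\|\vh\|_2^2}
 \le\frac{2560\,\tau^2\eps^2}{\kappa_F^-\|\vh\|_2^2}.
\]
These imply \eqref{eq:risk} and \eqref{eq:error}.\qed

\subsection{Proof of Corollary~\ref{cor:source}}

By Assumption~\ref{as:bounded},
$\fro{\mA_{t,i}-\mA_{t,j}}^2\le\|\va_{t,i}\|_2^4+\|\va_{t,j}\|_2^4\le2$. The
Cauchy--Schwarz inequality therefore gives
\begin{equation}\label{eq:two}
 F_{\mM}(\mU)\le2\fro{\mU}^2\qquad\text{for all Hermitian }\mM,\mU .
\end{equation}
So Assumption~\ref{as:frame} holds with the given $\kappa_F^-$ and with
$\kappa_F^+=2$. For this choice, the first entry in \eqref{eq:Tsource} implies
the second requirement in \eqref{eq:T}, because $R^4/\rho^4\ge16$. The last
entry implies the first requirement, because $R\ge\|\vh\|_2$. Thus
Theorem~\ref{thm:main} applies.\qed

\section{Proofs of Technical Lemmas}\label{sec:lemmas}

\subsection{Proof of Lemma~\ref{lem:K}}

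Fix a Hermitian $\mU$. By \eqref{eq:Ksum}, the function $s\mapsto K(s\mU)$ and
its first derivative vanish at $0$. By \eqref{eq:Ksum} and \eqref{eq:tilt}, its
second derivative is the average over $t$ of the variance of
$\ip{\mA_{t,i}}{\mU}/\tau$ for $i\sim q_t(\cdot\,;\mH+s\mU)$. A variance is half
the mean squared difference of two independent copies, so this second
derivative equals $F_{\mH+s\mU}(\mU)/(2\tau^2)\ge0$. The function is therefore
convex, which proves (i), and Taylor's formula gives
\begin{equation}\label{eq:taylor}
 K(\mU)=\frac1{2\tau^2}\int_0^1(1-s)\,F_{\mH+s\mU}(\mU)\,ds .
\end{equation}

For (ii), take $\vx$ aligned and $\mU=\vx\vx^{\ct}-\mH$.
Assumption~\ref{as:frame} applies at $\mH+s\mU=(1-s)\mH+s\vx\vx^{\ct}$, so
\eqref{eq:taylor} gives $K(\mU)\ge\frac12\alpha^2\fro{\mU}^2$. Moreover,
\begin{align*}
 \fro{\mU}^2&=\|\vx\|_2^4+\|\vh\|_2^4-2(\vh^{\ct}\vx)^2
 \ge\tfrac12\bigl(\|\vx\|_2^2+\|\vh\|_2^2\bigr)^2-2(\vh^{\ct}\vx)^2\\
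 &=\tfrac12\|\vx+\vh\|_2^2\,\|\vx-\vh\|_2^2
 \ge\tfrac12\|\vh\|_2^2\distT^2(\vx,\vh).
\end{align*}

For (iii), \eqref{eq:sigma} gives $\fro{\mU}\le\tau/6$, so
$|\ip{\mA_{t,i}}{s\mU}|/\tau\le1/6$ for all $t$, $i$ and $s\in[0,1]$. By
\eqref{eq:tilt}, every ratio $q_t(i;\mH+s\mU)/q_t(i;\mH)$ lies in
$[e^{-1/3},e^{1/3}]$. Since $e^{2/3}<2$, it follows that
$\frac12F_{\mH}(\mU)\le F_{\mH+s\mU}(\mU)\le2F_{\mH}(\mU)$. Substituting this
in \eqref{eq:taylor} proves (iii).\qed

\subsection{Proof of Lemma~\ref{lem:W}}

Let $\mU$ be a fixed secant with $\sigma(\mU)\le1$. Then $K(\eps\mU)\le\eps^2$
by Lemma~\ref{lem:K}(iii). Markov's inequality and the definition
\eqref{eq:WK} of $K$ give
\begin{equation}\label{eq:markov}
 \PP\{\ip{\mW}{\mU}>2\eps\}\le e^{TK(\eps\mU)-2T\eps^2}
 \le e^{-T\eps^2}=\gamma e^{-6d}.
\end{equation}

The real vector space $\mathcal T$ has dimension at most $2d$. It consists of
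secants, because
\[
 \vh\vz^{\ct}+\vz\vh^{\ct}
 =\tfrac12(\vh+\vz)(\vh+\vz)^{\ct}-\tfrac12(\vh-\vz)(\vh-\vz)^{\ct}.
\]
By \eqref{eq:sigma}, $\sigma$ is thus a Euclidean norm on $\mathcal T$. Choose
maximal $\frac14$-separated subsets $\mathcal N_1$ and $\mathcal N_2$ of the
unit spheres of $(\mathcal T,\sigma)$ and $(\C^d,\|\cdot\|_2)$, respectively.
Each is a $\frac14$-net of its sphere. Each has at most $9^{2d}$ points, since
the open balls of radius $\frac18$ around them are disjoint and lie in a ball
of radius $\frac98$.

Apply \eqref{eq:markov} to every $\mU\in\mathcal N_1$, and to
$\mU=\pm\vv\vv^{\ct}/\beta$ for every $\vv\in\mathcal N_2$. The latter matrices
have $\sigma(\mU)\le1$ by \eqref{eq:sigma}. There are at most
$3\cdot81^d\le e^{6d}$ matrices in total. So with probability at least
$1-\gamma$, all of them satisfy $\ip{\mW}{\mU}\le2\eps$.

On this event, let $m:=\max\{\ip{\mW}{\mD}:\mD\in\mathcal T,\ \sigma(\mD)=1\}$.
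Replacing a maximizer by a nearest point of $\mathcal N_1$ gives
$m\le2\eps+m/4$, so $m\le4\eps$. Similarly, choose a unit vector $\vw$ with
$|\vw^{\ct}\mW\vw|=\|\mW\|$ and a nearest point $\vv\in\mathcal N_2$. Then
\[
 \|\mW\|\le|\vv^{\ct}\mW\vv|+2\|\mW\|\,\|\vw-\vv\|_2
 \le2\eps\beta+\tfrac12\|\mW\|,
\]
so $\|\mW\|\le4\eps\beta$. This proves \eqref{eq:noise}.\qed

\begin{remark}
The slow rate \cite[Theorem~3.1]{source}, which we did not need, follows from
the same lines under Assumption~\ref{as:bounded} alone. Indeed,
\eqref{eq:two} and \eqref{eq:taylor} give $K(\mU)\le\fro{\mU}^2/(2\tau^2)$ for
all Hermitian $\mU$. Hence \eqref{eq:markov} holds for
$\mU=\pm\tau\vv\vv^{\ct}$, $\vv\in\mathcal N_2$, with no condition on $T$. As
above, $\|\mW\|\le4\eps/\tau$ with probability at least $1-\gamma$. On that
event \eqref{eq:basic} bounds the excess risk by
$2R^2\|\mW\|\le8R^2\eps/\tau$.
\end{remark}

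\section{Conclusion and Future Work}\label{sec:conclusion}

We have proved the $d/T$ excess-risk and error bounds of \cite{source}, with
absolute constants and under a weaker sample-size condition. Two facts account
for the shorter proof. The excess risk is the cumulant generating function of
the noise, so one estimate gives both curvature and concentration. In addition,
the part of the lifted error outside the tangent space is controlled by the
risk on the whole parameter ball, so the estimator need not be localized first.

We leave two questions open. The first is whether the ratio
$\kappa_F^+/\kappa_F^-$, which is absent from the conclusions of
Theorem~\ref{thm:main}, can also be removed from the second entry of
\eqref{eq:T}. The second is whether the argument extends to the matrix-valued
channels proposed in \cite{source}, where the lifted error has the same
splitting into a linear and a quadratic part.

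\end{document}
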